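# Limits of Off-Policy Average-Reward Prediction via Differential TD(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Naik and Sutton's (2022) Differential TD(λ) gives an eligibility trace to the value estimates but not to the reward-rate estimate. We determine how far its convergence extends off-policy, for finite irreducible problems with per-decision importance sampling and suitably diminishing step sizes.

With $N$ states, tabular features, and importance-sampling ratios at most $\bar\rho$, a sufficiently small reward-rate step-size parameter gives convergence on every problem if and only if $\lambda\le N/(1+(N-1)\bar\rho)$. Above this threshold there are problems on which no positive value of that parameter works. We then characterize all reward-rate weightings, computed with fading memory from past actions, that remove the failure. Such a weighting must dominate the trace's products of ratios, so none is bounded once $\lambda$ times the largest ratio exceeds one. Finally, for any fixed problem and linear features meeting an explicit nondegeneracy condition, convergence extends only to a distance $\Theta(1-\lambda)$ from the behavior policy.

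Our divergence results concern the stochastic iterates. With noisy rewards, these are almost surely unbounded from every initialization.

**Keywords:** reinforcement learning; average reward; eligibility traces; off-policy learning; lower bounds

## 1 Motivation

How much can an agent learn about behavior that it does not follow? In a continuing problem, it must estimate both the reward rate of that behavior and its differential values. Wan et al. (2021) showed that in the tabular case, one importance-weighted TD error can drive both estimates.

Naik and Sutton (2022) added an eligibility trace to the value update and kept the one-step reward-rate update. Building on Tsitsiklis and Van Roy (1999), they gave an on-policy convergence theorem for every $\lambda\in[0,1)$ and every reward-rate step-size parameter $\eta>0$. They also asserted that the tabular algorithm converges off-policy, which would be its main advantage over Average-Cost TD(λ).

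Later work shows that the off-policy case is delicate. Naik's (2024) dissertation gives an unstable off-policy example and a second algorithm in which the reward rate has its own trace. (We credit these two ideas from memory; no proof below depends on them.) Blaser et al. (2026) prove that off-policy $n$-step Differential TD converges for small $\eta$, using a perturbation result of Bierkens and Ran (2014). Antrobius and Zhang (2026) give a 25-state problem on which the mean dynamics of Differential TD(0) are unstable for an interval of $\eta$. That instability disappears with small $\eta$ or with visit-count step sizes. Sakha et al. (2026) find a sign condition for the stability of on-policy relative TD learning with a small baseline weight.

We ask exactly when traces cause a failure that tuning $\eta$ cannot remove, what a repair must cost, and how common the failure is. Under the assumptions of Section 2, we show the following.

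1. **An exact tabular test** (Theorem 1 and Corollary 1). The sign of one number separates convergence for small $\eta$ from divergence for all $\eta$. This yields a sharp threshold on $\lambda$. Divergence needs only two independently sampled states, and it persists with visit-count step sizes.
2. **A lower bound on repairs** (Theorem 2). Among reward-rate weights computed from past actions, those that work on every tabular problem are exactly the followon traces with nonnegative interest. The one-step reward-rate update works on every problem exactly when the trace coefficients are at most one.
3. **The off-policy radius with linear features** (Theorem 3). On every nondegenerate problem, the nearest target policy that causes divergence is at distance $\Theta(1-\lambda)$ from the behavior policy as $\lambda\to1$.

Section 5 applies the test to Naik and Sutton's own random walk.

## 2 Background

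Consider a finite MDP with $N\ge2$ states, a finite reward set, and dynamics $p(s',r|s,a)$. The agent follows a behavior policy $b$ and evaluates a target policy $\pi$.

**Assumption 1.** *Both policies induce irreducible chains, and $\pi(a|s)>0$ implies $b(a|s)>0$.*

Let $\mathbf P$ and $\mathbf P_b$ be the target and behavior transition matrices, with stationary distributions $\boldsymbol\mu$ and $\mathbf d$. Write $\mathbf D\doteq\operatorname{diag}(\mathbf d)$, $\rho(s,a)\doteq\pi(a|s)/b(a|s)$, and $\rho_t\doteq\rho(S_t,A_t)$. The vector $\mathbf r_\pi$ holds the expected one-step rewards under $\pi$.

**Assumption 2.** *The feature matrix $\mathbf X$ has linearly independent columns.*

The feature vector of $S_t$ is $\mathbf x_t$, and the tabular case is $\mathbf X=\mathbf I$. We study the family of algorithms

$$\mathbf z_t\doteq c_{t-1}\mathbf z_{t-1}+\mathbf x_t,\qquad \mathbf z_0\doteq\mathbf x_0,\tag{1}$$

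$$\mathbf w_{t+1}\doteq\mathbf w_t+\alpha_t\rho_t\delta_t\mathbf z_t,\tag{2}$$

$$\bar R_{t+1}\doteq\bar R_t+\eta\alpha_t\rho_t\delta_tF_t,\tag{3}$$

where $\delta_t\doteq R_{t+1}-\bar R_t+\mathbf w_t^\top(\mathbf x_{t+1}-\mathbf x_t)$ and $\eta>0$. The *trace coefficient* $c_t\doteq c(S_t,A_t)$ satisfies $0\le c\le\lambda\rho$ for some $\lambda\in[0,1)$. The *reward-rate weight* $F_t$ is a real function of $S_0,A_0,\dots,S_t$.

**Off-policy Differential TD(λ)** is the case $c=\lambda\rho$, $F\equiv1$. Naik and Sutton do not display their off-policy trace, so we use the standard per-decision one. When $\pi=b$, this is their algorithm.

Let $O_t\doteq(S_t,A_t,R_{t+1},S_{t+1})$. A process $Y_t$, determined by $O_0,\dots,O_t$, has *fading memory in $L^q$* if there are functions $\psi_j$ and constants $B<\infty$, $\theta<1$ such that, from every starting state,

$$\|Y_t-\psi_j(O_{t-j},\dots,O_t)\|_q\le B\theta^j,\qquad 0\le j\le t.$$

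On a two-sided stationary trajectory the $\psi_j$ then converge in $L^q$, which defines the steady-state version of $Y$. We write $\mathbb E_\infty$ for steady-state expectation. It equals the limit as $t\to\infty$ with $S_0\sim\mathbf d$.

**Assumption 3.** *For some $q\in(1,2]$:*

- *(i) The $\alpha_t$ are positive and deterministic, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^q<\infty$. They are nonincreasing if the behavior chain is periodic.*
- *(ii) $\max_s\sum_ab(a|s)c(s,a)^q<1$.*
- *(iii) $F$ has fading memory in $L^q$.*

For $q=2$, the sums in (i) are the usual Robbins–Monro conditions. Condition (ii) always holds for $q$ close to 1. Thus Differential TD(λ) with $\alpha_t\propto1/(t+1)$ satisfies the assumption on every problem, even if its traces have infinite variance.

Adding a constant to all values changes no TD error, so we remove that direction. If $\mathbf X\mathbf w_{\mathbf 1}=\mathbf 1$ has a solution, let the columns of $\mathbf Q$ be an orthonormal basis of $\mathbf w_{\mathbf 1}^\perp$. Otherwise let $\mathbf Q\doteq\mathbf I$. Put $\tilde{\mathbf X}\doteq\mathbf X\mathbf Q$ and $\mathbf u_t\doteq(\mathbf Q^\top\mathbf w_t,\bar R_t)$. Then

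$$\mathbf u_{t+1}=\mathbf u_t+\alpha_t\mathbf h_t(R_{t+1}-\mathbf g_t^\top\mathbf u_t),\tag{4}$$

where $\mathbf h_t\doteq\rho_t(\mathbf Q^\top\mathbf z_t,\eta F_t)$ and $\mathbf g_t\doteq(\mathbf Q^\top(\mathbf x_t-\mathbf x_{t+1}),1)$.

To compute the mean update, define

$$\mathbf C(s,s')\doteq\sum_ab(a|s)c(s,a)p(s'|s,a),\qquad \mathbf K\doteq\mathbf D(\mathbf I-\mathbf C)^{-1},\qquad \phi(s)\doteq\mathbb E_\infty[F_t\mathbb 1\{S_t=s\}].$$

Note that $0\le\mathbf C\le\lambda\mathbf P$ entrywise. By (1), the matrix $\mathbf Z$ with columns $\mathbb E_\infty[\mathbf z_t\mathbb 1\{S_t=s\}]$ satisfies $\mathbf Z=\mathbf Z\mathbf C+\mathbf X^\top\mathbf D$, so $\mathbf Z=\mathbf X^\top\mathbf K$. Conditioning on the history up to $S_t$ gives

$$\mathbf M\doteq\mathbb E_\infty[\mathbf h_t\mathbf g_t^\top]=\mathbf H\mathbf G,\qquad \mathbf H\doteq\begin{bmatrix}\tilde{\mathbf X}^\top\mathbf K\\ \eta\boldsymbol\phi^\top\end{bmatrix},\qquad \mathbf G\doteq\begin{bmatrix}(\mathbf I-\mathbf P)\tilde{\mathbf X}&\mathbf 1\end{bmatrix},\tag{5}$$

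and $\mathbb E_\infty[\mathbf h_tR_{t+1}]=\mathbf H\mathbf r_\pi$.

We say the algorithm **converges** if $\mathbf u_t\to\mathbf u_\infty\doteq\mathbf M^{-1}\mathbf H\mathbf r_\pi$ with probability 1 from every initialization. In the tabular case $\mathbf H$ and $\mathbf G$ are square, so $\mathbf G\mathbf u_\infty=\mathbf r_\pi$. This is the Bellman equation. Hence $\bar R_t\to r(\pi)$, and the values approach the differential value function up to an additive constant.

Rewards are *noisy* if, for each possible $(s,a,s')$, their conditional distribution is not a point mass. We say the algorithm **diverges** if both of the following hold.

- With any noisy rewards, $\mathbf u_t$ is unbounded with probability 1 from every initialization.
- With arbitrary rewards, the same is true from Lebesgue-almost every initialization, provided $\alpha_t\mathbf g_t^\top\mathbf h_t$ never equals 1.

For $F\equiv1$, that proviso excludes at most countably many $\eta$, because there are finitely many histories of each length.

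## 3 From Expected Updates to Sample Paths

A matrix is *positive stable* if all its eigenvalues have positive real part. Let $\nu_t$ be the number of visits to $S_t$ up to and including time $t$.

**Proposition 1.** *Under Assumptions 1–3:*

1. *If $\mathbf M$ is positive stable, the algorithm converges.*
2. *If $\det\mathbf M<0$, the algorithm diverges.*

*Both statements also hold for visit-count step sizes $\alpha_0\nu_t^{-\beta}$ with $1/q<\beta\le1$, with $\mathbf H$ replaced by $\mathbf H\mathbf D^{-\beta}$.*

*Proof.* The first two steps adapt standard arguments of McLeish (1975) and Kushner and Clark (1978).

**Step 1: averaging.** We show that if $Y$ has fading memory in $L^q$, then $\sum_t\alpha_t(Y_t-\mathbb E_\infty Y)$ converges almost surely. It suffices to treat scalar $Y$.

Fix $S_0$, and let $\mathcal F_t\doteq\sigma(O_0,\dots,O_t)$, with $\mathcal F_{-1}$ trivial. The $O_t$ form a finite irreducible chain whose cyclic class at each time is determined by $S_0$.

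For $k\le t$, approximate $Y_t$ by $\psi_j$ with $j=\lfloor k/2\rfloor$. The functions $o\mapsto\mathbb E[\psi_j\mid O_{t-j}=o]$ are bounded uniformly in $j$, since the $\psi_j$ are bounded in steady-state $L^1$. Geometric mixing within cyclic classes gives, after enlarging $B$ and $\theta<1$,

$$\|\mathbb E[Y_t\mid\mathcal F_{t-k}]-\mathbb EY_t\|_q\le B\theta^k.$$

Write $Y_t-\mathbb EY_t=\sum_{k=0}^t\xi_{t,k}$, where $\xi_{t,k}\doteq\mathbb E[Y_t\mid\mathcal F_{t-k}]-\mathbb E[Y_t\mid\mathcal F_{t-k-1}]$. For fixed $k$ these are martingale differences in $t$, with $L^q$ norm at most $2B\theta^k$.

Real martingale differences satisfy $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$ for $1\le q\le2$ (von Bahr & Esseen 1965). So each series $\sum_t\alpha_t\xi_{t,k}$ converges almost surely. By Doob's inequality, the supremum of its absolute partial sums has $L^q$ norm $O(\theta^k)$. These suprema are almost surely summable in $k$, and dominated convergence shows that $\sum_t\alpha_t(Y_t-\mathbb EY_t)$ converges.

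The same approximation, with $j=\lfloor t/2\rfloor$, puts $\mathbb EY_t$ within $O(\theta^t)$ of the steady-state mean of $Y$ given the current cyclic class. These means form a periodic sequence with average $\mathbb E_\infty Y$. The sequence is constant in the aperiodic case, and Dirichlet's test handles the periodic case. This proves the claim.

The trace $\mathbf z_t=\sum_{i=0}^tc_{t-1}\cdots c_{t-i}\,\mathbf x_{t-i}$ has fading memory by Assumption 3(ii). Taking norms and multiplying by functions of $O_t$ preserve fading memory. The claim therefore applies to $\|\mathbf h_t\|$, to $\mathbf M_t\doteq\mathbf h_t\mathbf g_t^\top$, and to $\boldsymbol\zeta_t\doteq\mathbf h_t(R_{t+1}-\mathbf g_t^\top\mathbf u_\infty)$, whose steady-state mean is zero.

**Step 2: blocks.** Let $t_0\doteq0$, and let $t_{k+1}$ be the first time with $\sum_{t_k\le t<t_{k+1}}\alpha_t\ge1$. These block sums tend to 1. The error $\mathbf y_t\doteq\mathbf u_t-\mathbf u_\infty$ satisfies

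$$\mathbf y_{t+1}=\mathbf y_t+\alpha_t(\boldsymbol\zeta_t-\mathbf M_t\mathbf y_t).$$

By Step 1, almost surely, all partial sums of $\alpha_t(\mathbf M_t-\mathbf M)$ and $\alpha_t\boldsymbol\zeta_t$ within block $k$ are $o(1)$ as $k\to\infty$. Also, the block sums of $\alpha_t(\|\mathbf M_t\|+\|\boldsymbol\zeta_t\|)$ are bounded.

Gronwall's inequality bounds the size and total variation of $\mathbf y$ on the block by $O(1+\|\mathbf y_{t_k}\|)$. Summation by parts then shows that the partial sums of $\alpha_t(\mathbf M_t-\mathbf M)\mathbf y_t$ are $o(1)(1+\|\mathbf y_{t_k}\|)$. A second use of Gronwall's inequality gives

$$\mathbf y_t=\exp\Big(-\mathbf M\sum_{i=t_k}^{t-1}\alpha_i\Big)\mathbf y_{t_k}+o(1)(1+\|\mathbf y_{t_k}\|),\qquad t_k\le t\le t_{k+1}.\tag{6}$$

If $\mathbf M$ is positive stable, then $e^{-\mathbf M}$ is a contraction in some norm, and (6) proves part 1. For any $\mathbf M$, the same argument without $\boldsymbol\zeta_t$ shows that the product of the matrices $\mathbf I-\alpha_t\mathbf M_t$ over block $k$ tends to $e^{-\mathbf M}$.

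**Step 3: infinitely many updates are amplified.** Suppose $\det\mathbf M<0$. Then $\mathbf M$ is invertible and has a negative eigenvalue. Let $V_t$ be the subspace of starting vectors at time $t$ for which the recursion $\mathbf y_{i+1}=(\mathbf I-\alpha_i\mathbf M_i)\mathbf y_i$ stays bounded. It depends only on the states and actions.

Split the space into the invariant subspaces of $e^{-\mathbf M}$ for eigenvalues of modulus greater than 1 and at most 1. In suitable norms, $e^{-\mathbf M}$ stretches the first by at least $\theta_1$ and the second by at most $\theta_2$, where $\theta_1>\theta_2>1$. Every sufficiently close matrix preserves the cone $\|\mathbf y_-\|\le\|\mathbf y_+\|$ and, on it, expands $\|\mathbf y_+\|$ by at least a fixed factor greater than 1. Hence $V_{t_k}$ is a proper subspace for all large $k$.

Call $t$ an *escape time* if $\mathbf h_t\notin V_{t+1}$. At any other time $V_t=V_{t+1}$, because the update changes a vector by a multiple of $\mathbf h_t$.

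If there were finitely many escape times, $V_t$ would eventually be one proper subspace containing the range of every later $\mathbf M_t$. It would then contain the range of $\mathbf M=\lim_k\sum_{t_k\le t<t_{k+1}}\alpha_t\mathbf M_t$, contradicting invertibility. So there are almost surely infinitely many escape times.

**Step 4: the amplified updates do not cancel.** Suppose rewards are noisy, and condition on all states and actions. The rewards are then independent, and all their atoms have mass at most some fixed $1-\epsilon$. Choose $n$ escape times $\tau_1,\dots,\tau_n$, and condition also on all rewards other than the $R_{\tau_i+1}$.

In the vector space of sequences modulo bounded sequences, $(\mathbf u_t)$ has the form $\mathbf e_0+\sum_iR_{\tau_i+1}\mathbf e_i$. Each $\mathbf e_i$ with $i\ge1$ is nonzero, by the definition of an escape time. Apply a linear functional that vanishes on none of these $n$ vectors. Boundedness then forces $\sum_ia_iR_{\tau_i+1}$ to equal one fixed number, where all $a_i\ne0$.

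By the Kolmogorov–Rogozin inequality (Rogozin 1961), a sum of $n$ independent real variables with atoms at most $1-\epsilon$ has atoms at most $B_0/\sqrt{\epsilon n}$, for an absolute constant $B_0$. Letting $n\to\infty$ shows that boundedness has probability zero.

Now let the rewards be arbitrary. If $\alpha_t\mathbf g_t^\top\mathbf h_t$ never equals 1, every $\mathbf I-\alpha_t\mathbf M_t$ is invertible, so $V_0$ is proper. On each trajectory, the initializations with bounded iterates form either the empty set or a translate of $V_0$. Fubini's theorem completes part 2.

Finally, the ergodic theorem gives $\nu_t^{-\beta}=(t+1)^{-\beta}(d(S_t)^{-\beta}+o(1))$ almost surely. Absorb the last factor into $\mathbf h_t$. Its $o(1)$ part contributes $o(1)$ to all the block sums above, and $\nu_t$ depends only on the states. Steps 2–4 therefore apply to visit-count step sizes as well. □

## 4 Off-Policy Differential TD(λ): A Closer Look

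**An exact test in the tabular case:** Define

$$i_t\doteq F_t-c_{t-1}F_{t-1},\qquad J\doteq\sum_s\mathbb E_\infty[i_t\mid S_t=s].$$

Every state counts equally in $J$, however rarely it is visited. This is the source of the failures below.

**Theorem 1.** *Under Assumptions 1 and 3, the tabular algorithm (1)–(3):*

1. *converges for all sufficiently small $\eta>0$ if $J>0$;*
2. *diverges for every $\eta>0$ if $J<0$, and does so also with the visit-count step sizes of Proposition 1.*

*Proof.* Here the columns of $\mathbf Q$ span $\mathbf 1^\perp$. The upper-left block of $\mathbf M$ is $\mathbf A\doteq\mathbf Q^\top\mathbf K(\mathbf I-\mathbf P)\mathbf Q$. We have

$$\mathbf K(\mathbf I-\mathbf P)=\mathbf D(\mathbf I-\mathbf P_c),\qquad \mathbf P_c\doteq(\mathbf I-\mathbf C)^{-1}(\mathbf P-\mathbf C).$$

The matrix $\mathbf P_c$ has unit row sums and dominates $(1-\lambda)\mathbf P$. Thus $\mathbf I-\mathbf D(\mathbf I-\mathbf P_c)$ is stochastic and irreducible. By the Perron–Frobenius theorem, $\mathbf K(\mathbf I-\mathbf P)$ has a simple zero eigenvalue with eigenvector $\mathbf 1$, and its other eigenvalues have positive real part. Those others are the eigenvalues of $\mathbf A$. So $\mathbf A$ is positive stable, and $\det\mathbf A>0$.

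The Schur complement formula gives

$$\det\mathbf M=\eta\det(\mathbf A)\,\boldsymbol\phi^\top\mathbf e,\qquad \mathbf e\doteq\mathbf 1-(\mathbf I-\mathbf P)\mathbf Q\mathbf A^{-1}\mathbf Q^\top\mathbf K\mathbf 1.$$

Since $\mathbf Q^\top\mathbf K\mathbf e=\mathbf 0$, the vector $\mathbf e$ is a multiple of $\mathbf K^{-1}\mathbf 1$. The identity $\boldsymbol\mu^\top\mathbf e=1$ fixes the multiple. Therefore

$$\det\mathbf M=\eta\det(\mathbf A)\,\frac{\boldsymbol\phi^\top(\mathbf I-\mathbf C)\mathbf D^{-1}\mathbf 1}{\boldsymbol\mu^\top(\mathbf I-\mathbf C)\mathbf D^{-1}\mathbf 1}.\tag{7}$$

The denominator is positive because $\boldsymbol\mu^\top\mathbf C\le\lambda\boldsymbol\mu^\top$. The numerator is $J$, because $(\boldsymbol\phi^\top\mathbf C)(s)=\mathbb E_\infty[c_{t-1}F_{t-1}\mathbb 1\{S_t=s\}]$.

If $J<0$, then $\det\mathbf M<0$ for every $\eta>0$. Since $\mathbf H$ and $\mathbf G$ are square, $\det(\mathbf H\mathbf D^{-\beta}\mathbf G)<0$ too. Proposition 1 gives part 2.

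At $\eta=0$, the spectrum of $\mathbf M$ is that of $\mathbf A$ together with a simple zero. For small $\eta$, the first $N-1$ eigenvalues stay in the open right half-plane and have positive product. The last is real and has the sign of $\det\mathbf M$. If $J>0$, then $\mathbf M$ is positive stable, and Proposition 1 gives part 1. □

For Differential TD(λ), the test reduces to

$$J=N(1-\lambda\kappa),\qquad \kappa\doteq\frac1N\sum_s\kappa_s,\qquad \kappa_s\doteq\mathbb E_\infty[\rho_{t-1}\mid S_t=s].\tag{8}$$

**Corollary 1.** *Fix $N\ge2$, $\bar\rho>1$, and step sizes satisfying Assumption 3(i) with $q=2$. Consider tabular Differential TD(λ) on $N$-state problems that satisfy Assumption 1 and have $\rho\le\bar\rho$. Let*

$$\lambda^*\doteq\frac{N}{1+(N-1)\bar\rho}.$$

1. *If $\lambda\le\lambda^*$, then on each such problem it converges for all sufficiently small $\eta$.*
2. *If $\lambda^*<\lambda<1$, there is such a problem, with two actions and i.i.d. states, on which it diverges for every $\eta>0$.*

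*Proof.* We have $\kappa_s\le\bar\rho$ and $\sum_sd(s)\kappa_s=1$. Either all $\kappa_s$ equal 1, or some $\kappa_s<1$. In both cases $N\kappa<1+(N-1)\bar\rho$, so $\lambda\le\lambda^*$ implies $J>0$. Assumption 3(ii) holds with $q=2$ because

$$\lambda^2\sum_ab(a|s)\rho(s,a)^2\le\lambda^2\bar\rho\le\frac{4\bar\rho}{(1+\bar\rho)^2}<1.$$

For part 2, let one action lead to state 1 and the other to a uniformly random state among $2,\dots,N$. At every state, take the second action with probability $\epsilon$ under $b$ and $\bar\rho\epsilon$ under $\pi$. Then $\kappa_1=(1-\bar\rho\epsilon)/(1-\epsilon)$, and $\kappa_s=\bar\rho$ for $s\ge2$.

As $\epsilon\to0$, we have $\kappa\to1/\lambda^*$ and $\mathbb E\rho_t^2\to1$. For small $\epsilon$, both $\lambda\kappa>1$ and $\lambda^2\mathbb E\rho_t^2<1$, so Theorem 1 applies. □

Over all $N$, the exact condition is $\lambda\bar\rho\le1$. For every $\lambda>0$, two states suffice for divergence if $\bar\rho$ is large enough. These examples mix in one step, and their traces have bounded variance.

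**What a repair must cost:** One could try to fix (3) cheaply, with a few recent ratios, a clipped product, or a shorter trace. The next theorem treats all such rules at once, including nonlinear ones.

**Theorem 2.** *Fix positive distributions $b$ and $\pi$ on a finite action set, to be used at every state, and coefficients $0\le c(a)\le\lambda\rho(a)$. Let $F_t$ be a function of past actions that is not almost surely zero in steady state. Suppose Assumption 3 holds, with approximations $\psi_j$ that depend only on actions. Consider the condition*

$$F_t\ge c_{t-1}F_{t-1}\quad\text{almost surely in steady state.}\tag{9}$$

1. *If (9) holds, then on every MDP satisfying Assumption 1, the tabular algorithm converges for all sufficiently small $\eta$.*
2. *If (9) fails, there is an MDP, irreducible and aperiodic under both policies, on which the tabular algorithm diverges for every $\eta>0$.*

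*Proof.* Condition (9) says that $i_t\ge0$. If $i_t$ were almost surely zero, we would have $\mathbb E_\infty|F_t|\le\lambda\mathbb E_\infty|F_t|$, forcing $F=0$. So (9) gives $J>0$, and part 1 follows from Theorem 1.

Suppose (9) fails. In steady state, $\mathbb E_\infty[i_t\mid A_{t-\ell},\dots,A_{t-1}]\to i_t$ in $L^1$ as $\ell\to\infty$. Hence there is an action word $\sigma$, of some length $\ell\ge1$, on which this conditional expectation equals $-\epsilon<0$.

Build an MDP whose states are the action words of length $\ell$. Taking an action appends it and drops the oldest letter. Now replace $\sigma$ by $L$ copies, and let each transition into $\sigma$ choose a copy uniformly. Every state can be reached from every state in exactly $\ell$ steps, so both chains are irreducible and aperiodic.

Copying changes neither the law of the actions nor that of $F$. Each copy contributes $-\epsilon$ to $J$, and the other states contribute a total independent of $L$. Thus $J<0$ for large $L$, and Theorem 1 applies. □

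Iterating $F_t=c_{t-1}F_{t-1}+i_t$ in steady state gives

$$F_t=\sum_{j\ge0}c_{t-1}\cdots c_{t-j}\,i_{t-j},$$

since the remainder after $j$ terms has $L^1$ norm at most $\lambda^j\mathbb E_\infty|F_t|$. So (9) says that $F$ is a followon trace with nonnegative, possibly history-dependent, interest, in the terminology of Sutton et al. (2016). The choice $i_t\equiv1$ gives the reward rate the full trace.

**Corollary 2.** *In the setting of Theorem 2, any weight satisfying (9) is unbounded if $\max_ac(a)>1$. It has $\mathbb E_\infty F_t^k=\infty$ for every $k\ge1$ with $\mathbb Ec_t^k\ge1$.*

*In particular, if $c=\lambda\rho$ and $\lambda\max_a\rho(a)>1$, then part 2 of Theorem 2 applies to every bounded weight, every fixed function of a finite window of actions, and every shorter trace $F_t=\lambda'\rho_{t-1}F_{t-1}+1$ with $0\le\lambda'<\lambda$.*

*Proof.* Under (9), the series above gives $F_t\ge0$. Also $F_t\ge c_{t-1}\cdots c_{t-j}F_{t-j}$, where the factors are independent. This proves unboundedness.

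The inequality in (9) is strict with positive probability. A finite $k$th moment would therefore satisfy $\mathbb E_\infty F_t^k>\mathbb Ec_t^k\cdot\mathbb E_\infty F_t^k$, which requires $\mathbb Ec_t^k<1$.

Functions of a finite window are bounded. For the shorter trace, choose $k>1$ with $\lambda\|\rho_t\|_k=1$. Then $\lambda'\|\rho_t\|_k<1$, so Minkowski's inequality gives $F_t\in L^k$. Hence (9) fails. □

The alternative is to shorten the value trace. For $F\equiv1$, condition (9) reads $c\le1$. Moreover, $c\le\min(1,\lambda\rho)$ gives $J>0$ for state-dependent policies too. This covers the coefficients $\lambda\pi(a|s)$ of Tree Backup (Precup et al. 2000) and $\lambda\min(1,\rho)$ of Retrace (Munos et al. 2016). Retrace truncates at one to control variance. Here that same level is the exact limit for stability of the expected update.

Theorem 2 needs its restriction to weights that do not see the state. If $s_0$ is a least-visited state, then $F_t=\mathbb 1\{S_t=s_0\}$ gives $J\ge1-\lambda$. That choice uses special knowledge of the problem.

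**The off-policy radius with linear features:** The lower bounds so far choose the MDP. We now fix the MDP, the behavior policy, and the features, and vary only $\pi$. Measure distance by $\|\pi-b\|\doteq\max|\rho(s,a)-1|$, over pairs with $b(a|s)>0$. Define

$$\boldsymbol\Gamma\doteq\tilde{\mathbf X}^\top\mathbf D\tilde{\mathbf X},\qquad \mathbf f\doteq\tilde{\mathbf X}\boldsymbol\Gamma^{-1}\tilde{\mathbf X}^\top\mathbf d,\qquad \Delta(\pi)\doteq\mathbf d^\top(\mathbf P_b-\mathbf P)\mathbf f.$$

The function $\Delta$ is linear in $\pi-b$. Call the problem *nondegenerate* if $\Delta$ is not identically zero. Equivalently, at some state, two actions taken by $b$ give different values of $\mathbb E[f(S_{t+1})\mid s,a]$. In the tabular case one may replace $f$ by $1/d$ in this condition. Features with zero mean under $\mathbf d$ are an example of degeneracy.

**Theorem 3.** *Fix the MDP, $b$, and $\mathbf X$. Under Assumptions 1–3, Differential TD(λ) has the following properties, with constants independent of $\lambda$ and $\pi$.*

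1. *For each $\eta>0$ there is $k_1>0$ such that it converges whenever $\|\pi-b\|\le k_1(1-\lambda)$.*
2. *There is $k_2>0$ such that it diverges for every $\eta>0$ whenever $\|\pi-b\|\le\frac12$ and $\Delta(\pi)>k_2(1-\lambda)$.*
3. *If the problem is nondegenerate, there is $k_3$ such that, for all $\lambda$ close enough to 1, some $\pi$ with $\|\pi-b\|\le k_3(1-\lambda)$ makes it diverge for every $\eta>0$.*

*In parts 1 and 3, Assumption 3(ii) holds with $q=2$.*

*Proof.* Let $\tilde{\mathbf P}\doteq\mathbf P-\mathbf 1\boldsymbol\mu^\top$. Expanding the geometric series gives

$$\mathbf L_\lambda\doteq(\mathbf I-\lambda\mathbf P)^{-1}(\mathbf I-\mathbf P)=\mathbf I-\mathbf 1\boldsymbol\mu^\top-(1-\lambda)(\mathbf I-\lambda\tilde{\mathbf P})^{-1}\tilde{\mathbf P}.\tag{10}$$

On the compact set where $\lambda\in[0,1]$ and $\|\pi-b\|\le\frac12$, the target chain is irreducible. So $(\mathbf I-\lambda\tilde{\mathbf P})^{-1}$ exists and is continuous there, and (10) extends $\mathbf L_\lambda$ to $\lambda=1$. By (5),

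$$\mathbf M=\begin{bmatrix}\mathbf A&\mathbf m/(1-\lambda)\\ \eta\mathbf n^\top&\eta\end{bmatrix},$$

where $\mathbf A\doteq\tilde{\mathbf X}^\top\mathbf D\mathbf L_\lambda\tilde{\mathbf X}$, $\mathbf m\doteq\tilde{\mathbf X}^\top\mathbf d$, and $\mathbf n^\top\doteq\mathbf d^\top(\mathbf P_b-\mathbf P)\tilde{\mathbf X}$.

For part 1, rescaling the last coordinate shows that $\mathbf M$ is similar to

$$\mathbf M'\doteq\begin{bmatrix}\mathbf A&\mathbf m\\ \eta\mathbf n^\top/(1-\lambda)&\eta\end{bmatrix}.$$

When $\pi=b$, the lower-left block is zero. Also $\mathbf W\doteq\mathbf I-\mathbf L_\lambda$ is an irreducible stochastic matrix with stationary distribution $\mathbf d$, for every $\lambda\in[0,1]$. For $\mathbf y\ne\mathbf 0$, the vector $\mathbf v=\tilde{\mathbf X}\mathbf y$ is nonconstant, so

$$\mathbf y^\top\mathbf A\mathbf y=\tfrac12\sum_{s,s'}d(s)\mathbf W(s,s')\big(v(s)-v(s')\big)^2>0.$$

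The on-policy matrices $\mathbf M'$, extended to $\lambda=1$, thus form a compact set of positive stable matrices. If $\|\pi-b\|\le k_1(1-\lambda)$ and $k_1$ is small, then $\mathbf M'$ is uniformly close to this set and is positive stable too. Proposition 1 gives part 1.

For part 2, equation (10) gives $\mathbf A=\boldsymbol\Gamma-\mathbf m\boldsymbol\mu^\top\tilde{\mathbf X}+O(1-\lambda)$, uniformly on the compact set above. Adding multiples of the last column to the others yields

$$\frac{1-\lambda}{\eta}\det\mathbf M=\det\begin{bmatrix}\mathbf A&\mathbf m\\ \mathbf n^\top&1-\lambda\end{bmatrix}=\det\begin{bmatrix}\boldsymbol\Gamma&\mathbf m\\ \mathbf n^\top&0\end{bmatrix}+O(1-\lambda).$$

The last determinant equals $-\det(\boldsymbol\Gamma)\,\Delta(\pi)$, and the error term does not involve $\eta$. For large enough $k_2$, the hypothesis gives $\det\mathbf M<0$. Proposition 1 gives part 2.

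For part 3, choose $\pi_0$ with $\|\pi_0-b\|\le\frac12$ and $\Delta(\pi_0)\ne0$. Replacing $\pi_0$ by $2b-\pi_0$ if necessary, assume $\Delta(\pi_0)>0$. For $\lambda$ close to 1, apply part 2 to

$$\pi=b+\frac{2k_2(1-\lambda)}{\Delta(\pi_0)}(\pi_0-b).$$

Finally, $\sum_ab(a|s)\rho(s,a)^2\le1+\|\pi-b\|^2$. We have $\lambda^2(1+k^2(1-\lambda)^2)<1$ for all $\lambda\in[0,1)$ when $k\le1$, and for $\lambda$ close to 1 when $k$ is any fixed constant. Taking $k_1\le1$ proves the claim about $q$. □

On a nondegenerate problem, then, an open half-space of directions away from $b$ leads to divergence as $\lambda\to1$. With discounting, large $\lambda$ has the opposite effect. The mean matrix of off-policy TD(λ) tends to the positive definite matrix $\mathbf X^\top\mathbf D\mathbf X$, so it is eventually stable (cf. Bertsekas & Yu 2009).

## 5 The Continuing Random Walk Revisited

Naik and Sutton's test problem has states $1,\dots,19$ in a line. Stepping off either end returns the agent to state 10. We keep their uniform target policy and let the behavior policy move right with probability $0.8$. The ratios are $5/8$ for right and $5/2$ for left.

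For $j\ne10$, stationarity gives $d(j)=0.8\,d(j-1)+0.2\,d(j+1)$, where $d(0)=d(20)=0$. Hence $d(j)\propto4^j-1$ for $j\le10$, and $d(j)\propto4^{20}-4^j$ for $j\ge10$. It follows that $d(j+1)/d(j)$ is at least 4 for $1\le j\le9$, and at least $4/5$ for $10\le j\le18$.

Given $S_t=j$, the previous action was left with probability at least $0.2\,d(j+1)/d(j)$. Thus $\kappa_j\ge\frac58+\frac38\,d(j+1)/d(j)$, and

$$\kappa\ge\frac58+\frac38\cdot\frac{9\cdot4+9\cdot\frac45}{19}>1.47.$$

Take $\lambda=0.7$, the value used in their study of $\eta$. Then $\lambda\kappa>1$, while $\lambda^2\mathbb E\rho_t^2=0.49\cdot\frac{25}{16}<1$. By Theorem 1, tabular Differential TD(0.7) diverges for every $\eta>0$ and every nonincreasing Robbins–Monro step-size sequence. (We require monotonicity because this chain has period two.)

With the original deterministic rewards, the conclusion holds from almost every initialization, for all but countably many $\eta$. If every reward is given independent noise $\pm\epsilon$, however small, it holds from every initialization and for every $\eta$. Using Retrace's coefficients, or giving the reward rate the full trace, restores convergence for small $\eta$.

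## 6 Conclusions and Future Work

Pairing a multi-step value update with a one-step reward-rate update has a precise off-policy cost. With tabular features and a tuned $\eta$, convergence can be guaranteed on problems of every size exactly when $\lambda\bar\rho\le1$. Beyond that point, a fading-memory repair based on past actions must carry the trace's full products of ratios. With linear features, the on-policy theorem extends only to distance $\Theta(1-\lambda)$ on every nondegenerate problem.

Several cases remain open. We have not treated the boundary $J=0$ or a time-varying $\eta$. Our tabular convergence results need a problem-dependent bound on $\eta$, and the example of Antrobius and Zhang shows that stability of the mean update can require a restriction on $\eta$ even at $\lambda=0$. With deterministic rewards, we do not prove divergence from a prescribed initialization such as zero. It would also be useful to find the analogue of $J$ for control, where the target policy changes during learning.
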